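# Pseudoentropy in Fully Observed Bayesian Networks: Likelihoods Are Hard to Learn, Even Given a Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network of bounded in-degree can be learned from polynomially many samples, but no polynomial-time method is known when its graph is not given. Existing hardness results force the learner to return a sparse graph, or hide some of the variables. They leave open whether another kind of model could supply accurate likelihoods. We show that none can, assuming Learning With Errors and indistinguishability obfuscation. We construct two families of fully observed networks on $n$ bits, with in-degree and out-degree two, whose samples are computationally indistinguishable although their entropies differ by $n^{1-\delta}$. This rules out efficient entropy estimation, weak density estimation, and the learning of unnormalized models. Under subexponential security, the conclusions hold even if the learner is handed a circuit that samples from the network.

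## I. Introduction

Bayesian networks describe a high-dimensional distribution through a directed acyclic graph and one small table per variable. When the in-degree is bounded, polynomially many samples determine the distribution to any fixed accuracy [1], [2]. Whether it can also be learned in polynomial time, without knowing the graph, is a long-standing question; see, e.g., [3, Sec. 2.4].

Learning methods can be divided according to what they return. *Proper* methods return a sparse network. They are efficient for trees [4], [3], for bounded treewidth [5], and for polytrees and chordal graphs with known skeleton [6], [7]. In general, finding the best sparse graph is NP-hard [8]–[11]. *Improper* methods may return any circuit that computes probabilities, called an *evaluator* in [12], or even an unnormalized score, as in [13]. This covers autoregressive models, tractable mixtures and energy-based models. The NP-hardness results do not apply to them, since a good density need not reveal a good graph.

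Lower bounds against improper methods usually come from cryptography: one lets the model compute a function with a secret key [12]. Here this approach meets two obstacles. Every node is observed, so the key and all intermediate values appear in each sample. Moreover, the entropy of the network is a sum of local conditional entropies, and all candidate terms are easy to estimate. The only thing that can be hidden is which terms belong to the sum.

In this paper, we show that hiding them is enough. After recalling the necessary tools in Section II, we build networks in which a secret affects only the order of the computation (Section III-A). Such a network can decode noisy linear equations without exposing its decoding key (Section III-B). From this we obtain two indistinguishable families of networks with very different entropies (Section III-C). They remain indistinguishable when a sampler is published (Section III-D). Section IV derives the consequences for learning algorithms, which answer the question above negatively for every model with computable likelihoods, under the assumptions of Section II-C. Section V compares the results with earlier work.

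## II. Preliminaries

### A. Notation

Logarithms are in base 2. We write $H$, $d_{\rm TV}$ and $D_{\rm KL}$ for entropy, total variation distance and Kullback–Leibler divergence. The security parameter is $\kappa$, and all statements concern large $\kappa$. A quantity is *negligible* if it is $\kappa^{-\omega(1)}$. Two random objects are *indistinguishable*, written $\approx$, if every polynomial-size circuit has negligible advantage in telling them apart. We fix
$$D=2^{\lceil\log^2\kappa\rceil},\qquad q=2^\ell=D^3,\qquad \rho=(\kappa+1)\ell,\qquad m=4\rho .$$
Thus $m$ is polynomial in $\kappa$ and $1/D$ is negligible. For $y\in\mathbb Z_q$, $|y|$ is the smallest absolute value of a representative. Intervals such as $[0,D)$ consist of integers.

### B. Bayesian Networks and Entropy

A Bayesian network on $\{0,1\}^n$ is a distribution $P(x)=\prod_iP(x_i\mid x_{{\rm pa}(i)})$, where ${\rm pa}(i)$ is the parent set of $i$ in a directed acyclic graph. A learner receives independent samples of all $n$ variables and does not know the graph.

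A *circuit network* is a Bayesian network of in-degree and out-degree at most two in which every node is a parentless fair coin, a parentless constant, a copy of its parent, or the AND or XOR of its two parents. A circuit network with $h$ coins is uniform on $2^h$ strings, so its entropy is $h$.

### C. Cryptographic Tools

The *Learning With Errors* (LWE) assumption [14] states that
$$(A,\;A^Ts^*+e^*)\approx(A,\;t),$$
where $A\in\mathbb Z_q^{\kappa\times m}$, $s^*\in\mathbb Z_q^\kappa$ and $t\in\mathbb Z_q^m$ are uniform. The entries of $e^*$ are independent discrete Gaussians of width $3\sqrt\kappa$, truncated to $[-\kappa,\kappa]$. For our $q$, this follows from the worst-case quantum hardness of approximating lattice problems within quasi-polynomial factors [14], [15].

An *indistinguishability obfuscator* [16] is an efficient randomized map $\mathcal O$ such that $\mathcal O(C)$ is a circuit equivalent to $C$, and $\mathcal O(C)\approx\mathcal O(C')$ whenever $C$ and $C'$ are equivalent and have equal size. We always pad a circuit to the largest size among the circuits that replace it in a proof.

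A *puncturable pseudorandom function* $F_K$ has, for each input $r$, an efficiently computable key $K\{r\}$ that evaluates $F_K$ at all other inputs. It satisfies $(K\{r\},F_K(r))\approx(K\{r\},z)$ for uniform $z$. Such functions exist if one-way functions do (see [17]), hence under LWE.

**Assumption 1.** LWE holds and an indistinguishability obfuscator exists.

**Assumption 2.** In addition, for some $\alpha>0$, every polynomial-size circuit has advantage at most $2^{-\lambda^\alpha}$ against $\mathcal O$ and $F$ when their security parameter $\lambda$ is large.

Subexponentially secure obfuscators are constructed in [18] from the subexponential hardness of four well-studied problems. Under Assumption 1 we take $\lambda=\kappa$. Under Assumption 2 we take $\lambda={\rm poly}(\kappa)$ so large that the advantage is at most $2^{-2\rho}$.

**Lemma 1.** *Let $W\in\mathbb Z_q^{(\kappa+1)\times m}$ be uniform. Except with negligible probability, the law of $Wx$ for uniform $x\in\{0,1\}^m$ is at distance less than $2^{-\rho}$ from uniform. In that case $Wx=g$ has a binary solution for every $g$.*

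*Proof.* The maps $x\mapsto Wx$ form a universal hash family, because the difference of two distinct binary vectors has an entry $\pm1$. By the leftover hash lemma [19], the expected distance is at most $\frac12\sqrt{2^{\rho-m}}\le2^{-3\rho/2}$. Markov's inequality gives the first claim. A law that misses one of the $2^\rho$ values is at distance at least $2^{-\rho}$ from uniform. ∎

## III. Hiding Entropy in a Fully Observed Network

We construct two networks that share the same variables and the same local relations. In one of them a certain bit is computed from earlier variables, and in the other it is a fresh coin. We then show that the two cases cannot be told apart.

### A. Hiding the Order of a Computation

A *program* is a collection of *registers*, each holding a bit string, together with a list of *rules* for each register. A rule is a circuit that reads some other registers and proposes a value for this one. We write rules with AND, XOR, copy and constant gates. We attach a tree of copy gates to each register bit, and use copy gates inside the rules, so that every fan-out is at most two. The output gates of a rule feed no other gate.

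The *trace* of an assignment to the registers lists the assignment and the values of all gates of all rules.

A *schedule* orders the registers and fills each of them in one of two ways. It either *draws* the register, making some of its bits fair coins and the others zero, or *computes* it by one of its rules that reads only earlier registers.

**Lemma 2.** *If the registers are filled by a schedule with $h$ coins, the trace is a circuit network of entropy $h$.*

*Proof.* Take the register bits and the gates as nodes and the wires as edges. Make each bit of a computed register a copy of the corresponding output gate of its selected rule. Place the gates of a selected rule just before its register, the copy trees just after their register, and all unselected rules at the end. This is a topological order. The degree bounds hold by construction, and the only coins are those of the schedule. ∎

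The trace is a function of the assignment alone. Therefore, two schedules that produce nearly the same law on the registers produce nearly the same distribution of traces, although their graphs differ.

**Example 1.** Take registers $\sigma,a^0,a^1\in\mathbb Z_q$, with rules $a^1=a^0+\sigma$ and $a^0=a^1-\sigma$. A schedule may draw $a^\beta$, then draw $\sigma$, and then compute $a^{1-\beta}$. The trace has the same law for $\beta=0$ and $\beta=1$. Hence no sample reveals which of $a^0,a^1$ was available before $\sigma$.

### B. Decoding Without Exposing the Key

Let $B\in\mathbb Z_q^{k\times m}$ and $g\in\mathbb Z_q^k$, with $k\le\kappa+1$. Suppose that $v=B^T\sigma+e$ with $e$ small. A binary vector $x$ with $Bx=g$ is a decoding key, since $v^Tx$ is close to $g^T\sigma$. We want to use $x$ only through the schedule. We first rewrite $Bx=g$ so that its partial sums take polynomially many values.

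**Lemma 3.** *Let $J=k\ell$ and $M=m(1+J)$. From $(B,g)$ one can efficiently compute $E\in\{-2,\dots,2\}^{J\times M}$, $\hat g\in\{0,1\}^J$ and a linear map $\sigma\mapsto\hat\sigma\in\mathbb Z_q^J$ such that*
$$E^T\hat\sigma=(B^T\sigma,0),\qquad \hat g^T\hat\sigma=g^T\sigma\pmod q. \tag{1}$$
*If $Bx=g$ has a binary solution modulo $q$, then $E\hat x=\hat g$ has a binary solution over the integers.*

*Proof.* Write $y[\nu]$ for bit $\nu$ of $y\in\mathbb Z_q$. For $1\le j\le k$ and $0\le\nu<\ell$, take the equation
$$\sum_{i=1}^mB_{ji}[\nu]\,x_i+\gamma_{j,\nu}-2\gamma_{j,\nu+1}=g_j[\nu].$$
Here $\gamma_{j,0}=0$, and every other carry $\gamma_{j,\nu}$ is a sum of $m$ new binary unknowns. Put $\hat\sigma_{(j,\nu)}=2^\nu\sigma_j$. When the equations are added with these weights, the carries cancel, except for $2^\ell\sigma_j\gamma_{j,\ell}\equiv0$. This proves (1).

Given a solution $x$, set
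$$\gamma_{j,\nu}=2^{-\nu}\sum_{\mu<\nu}2^\mu\Big(\sum_iB_{ji}[\mu]x_i-g_j[\mu]\Big).$$
These numbers satisfy the equations. They are integers because $Bx\equiv g\pmod{2^\nu}$. They exceed $-1$ and are at most $m$, so each is a sum of $m$ bits. ∎

We now define a *gadget* $\Gamma(B,g)$, attached to external registers holding $v$, $\sigma$ and $e$. Pad $v$ and $e$ with zeros to length $M$. The gadget has the following registers in $\mathbb Z_q$, where $1\le j\le J$, $\beta\in\{0,1\}$ and $|p|\le2M$:

- $a^p_{j,i}$ for $0\le i\le M$;
- $f_i^\beta$, $d^\beta_{j,i}$ and $y_i$ for $1\le i\le M$;
- an output $o$.

Its rules are all instances of the following with indices in range and $p'\ne p$:
$$
\begin{aligned}
a^p_{j,i}&=a^{p'}_{j,i}+(p-p')\hat\sigma_j, &&\text{(R1)}\\
f_i^\beta&=f_i^{1-\beta}+(2\beta-1)e_i, &&\text{(R2)}\\
d^\beta_{j,i}&=a^{p+\beta E_{ji}}_{j,i}-a^p_{j,i-1}, &&\text{(R3)}\\
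y_i&=\beta v_i-f_i^\beta-\textstyle\sum_jd^\beta_{j,i}, &&\text{(R4)}\\
o&=\textstyle\sum_iy_i+\sum_j\big(a^{\hat g_j}_{j,M}-a^0_{j,0}\big). &&\text{(R5)}
\end{aligned}
$$
The gadget has polynomial size and depends only on $(B,g)$. We use two schedules for it.

The *late schedule* starts after $v,\sigma,e$ are filled. It draws each $a^0_{j,i}$ uniformly from $\mathbb Z_q$ and each $f_i^0$ uniformly from $[0,D^2)$. It computes the remaining registers by (R1)–(R5), in this order.

The *early schedule* is defined when $E\hat x=\hat g$ has a binary solution. Let $p_{j,i}=\sum_{i'\le i}E_{ji'}\hat x_{i'}$, so that $p_{j,0}=0$ and $p_{j,M}=\hat g_j$.

- *Phase 1* reads only $v$. It draws $a^{p_{j,i}}_{j,i}$ uniformly from $\mathbb Z_q$ and $f_i^{\hat x_i}$ uniformly from $[0,D^2)$. It computes $d^{\hat x_i}_{j,i}$ by (R3) with $p=p_{j,i-1}$, then $y_i$ by (R4) with $\beta=\hat x_i$, and then $o$ by (R5).
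- *Phase 2* starts after $\sigma$ and $e$ are filled. It computes the remaining registers by (R1)–(R3).

Both schedules toss the same number of coins, and this number depends only on $\kappa$ and $k$.

**Lemma 4.** *Fix $v=B^T\sigma+e$ with $\|e\|_\infty\le2D$. Phase 1 gives $|o-g^T\sigma|<q/4$ for every outcome of its coins. If Phase 2 is run with these values of $\sigma$ and $e$, the law of the gadget's registers is within distance $2m/D$ of their law under the late schedule.*

*Proof.* For arbitrary base values $a_{j,i},f_i\in\mathbb Z_q$, consider the assignment
$$
\begin{aligned}
a^p_{j,i}&=a_{j,i}+p\hat\sigma_j, & f_i^\beta&=f_i+\beta e_i,\\
d^\beta_{j,i}&=a_{j,i}-a_{j,i-1}+\beta E_{ji}\hat\sigma_j, & y_i&=-f_i-\textstyle\sum_j(a_{j,i}-a_{j,i-1}),\\
o&=g^T\sigma-\textstyle\sum_if_i .
\end{aligned}\tag{2}
$$
It satisfies every rule. For (R1)–(R3) this is immediate. In (R4), the coefficient of $\beta$ is $v_i-e_i-(E^T\hat\sigma)_i$, which vanishes by (1). In (R5), the values $a_{j,i}$ telescope and leave $\hat g^T\hat\sigma-\sum_if_i$, which equals $o$ by (1).

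It follows that a schedule produces (2) whenever its drawn registers agree with (2). The late schedule therefore produces (2) with independent base values, $a_{j,i}$ uniform in $\mathbb Z_q$ and $f_i$ uniform in $[0,D^2)$. The early schedule produces (2) with
$$a_{j,i}=a^{p_{j,i}}_{j,i}-p_{j,i}\hat\sigma_j,\qquad f_i=f_i^{\hat x_i}-\hat x_ie_i .$$
These base values are again independent, and the $a_{j,i}$ are again uniform. At most $m$ of the $f_i$ are shifted, each by at most $2D$, and each such shift moves the law by at most $2/D$. This proves the second claim. The first follows from $|\sum_if_i|\le M(D^2+2D)<q/4$. ∎

Thus the early schedule obtains an approximation of $g^T\sigma$ before $\sigma$ is available. Its final trace can nevertheless be simulated from $(v,\sigma,e)$ without the key. The simulation can be run even when no key exists.

### C. Bounding the Distinguishing Advantage

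Draw $A\in\mathbb Z_q^{\kappa\times m}$ uniformly. We consider two cases for a vector $t\in\mathbb Z_q^m$:
$$\text{low case: } t\text{ uniform},\qquad\qquad\text{high case: } t=A^Ts^*+e^* .$$
Let $\bar A$ be $A$ with the extra row $t^T$, and define
$$\mathcal Z=\mathbb Z_q^\kappa\times\{0,1\}\times[0,D)^m,\qquad\Lambda(s,u,e)=A^Ts+ut+e .$$
Draw a key for a puncturable function $F_K:\{0,1\}^\rho\to\mathcal Z$, and let $\Pi=\mathcal O(\Lambda\circ F_K)$.

The program depends only on $(A,t,\Pi)$. It has *main registers* $r,c,u,v,s,e$ and the following gadgets:

- $\Gamma_0=\Gamma(\bar A,(0,\dots,0,q/2))$, attached to $c$, $(s,u)$ and $e$, with output $o_0$;
- $\Gamma_{j,\nu}=\Gamma(A,2^\nu\mathbf 1_j)$ for $1\le j\le\kappa$ and $0\le\nu<\ell$, attached to $v$, $s$ and $e$, with output $o_{j,\nu}$. Here $\mathbf 1_j$ is the $j$-th unit vector.

The register $r$ has no rule. The other main registers have one rule each:
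$$c=\Pi(r),\qquad u=\mathbb 1\{|o_0|>q/4\},\qquad v=c-ut,\qquad s={\rm Dec}\big((o_{j,\nu})_{j,\nu}\big),\qquad e=v-A^Ts .$$
The circuit ${\rm Dec}$ is the bitwise decoder of [20]. It recovers $s$ whenever $|o_{j,\nu}-2^\nu s_j|<q/4$ for all $j,\nu$. Indeed, $2^{\ell-1}s_j\in\{0,q/2\}$ gives the lowest bit of $s_j$. After subtracting the contribution of the known bits, $2^{\ell-2}s_j$ gives the next one, and so on.

The two cases use different schedules.

- The *low schedule* draws $r$, computes $c$, runs Phase 1 of $\Gamma_0$, and computes $u$ and $v$. It runs Phase 1 of every $\Gamma_{j,\nu}$ and comput $s$ and $e$. It ends with Phase 2 of all gadgets.
- The *high schedule* draws both $r$ and $u$, and computes $c$ and $v$. It runs Phase 1 of every $\Gamma_{j,\nu}$, computes $s$ and $e$, and runs Phase 2 of these gadgets. It ends with the late schedule of $\Gamma_0$.

By Lemmas 1 and 3, the required binary solutions exist except with negligible probability. Notice that the high schedule needs solutions only for $A$, which is uniform in both cases.

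Let $P^-$ and $P^+$ be the laws of the traces in the low and high cases, padded with zeros to a fixed length $n_0={\rm poly}(\kappa)$. If a required solution does not exist, we use the all-zero network instead. Otherwise, Lemma 2 gives
$$H(P^-)=h_0,\qquad H(P^+)=h_0+1,\tag{3}$$
where the number of coins $h_0$ is an explicit function of $\kappa$.

In the high case, each value of $\Pi$ has a short decomposition for both values of $u$. They are exchanged by the involution
$$\phi(s,u,e)=\big(s+(2u-1)s^*,\;1-u,\;e+(2u-1)e^*\big),$$
which preserves $\Lambda$. For $z\in\mathcal Z$, let $\tau(z)=\phi(z)$ if $\phi(z)\in\mathcal Z$, and let $\tau(z)=z$ otherwise. Then $\tau$ is a permutation of $\mathcal Z$ and $\Lambda\circ\tau=\Lambda$. It differs from $\phi$ on at most a fraction $m\kappa/D$ of $\mathcal Z$.

The next lemma uses the punctured-programs technique of [17] to show that applying $\tau$ at one input is undetectable.

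**Lemma 5.** *In the high case, fix $A,s^*,e^*$ and $r\in\{0,1\}^\rho$, and let $z=F_K(r)$. For every polynomial-size randomized circuit $V$,*
$$\big(\Pi,V(K\{r\},z)\big)\approx\big(\Pi,V(K\{r\},\tau(z))\big).$$
*Under Assumption 2, the advantage is at most $4\cdot2^{-2\rho}$.*

*Proof.* On both sides, replace $\Pi$ by an obfuscation of the equivalent circuit that uses $K\{r\}$ away from $r$ and has the value $\Lambda(z)$ hardwired at $r$. Both sides are now computed from $(K\{r\},z)$, so we may replace $z$ by a uniform element of $\mathcal Z$. For uniform $z$, the pair $(\Lambda(z),\tau(z))=(\Lambda(\tau(z)),\tau(z))$ has the same law as $(\Lambda(z),z)$. The two sides then coincide. We have used the security of $\mathcal O$ twice and that of $F$ twice. ∎

**Theorem 1.** *Under Assumption 1, for every $\delta\in(0,1)$ there are random circuit networks $P_{\rm low}$ and $P_{\rm high}$ on $n={\rm poly}(\kappa)$ variables, and efficiently computable integers $h$ and $L\ge n^{1-\delta}$, with the following properties.*

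1. *Except with negligible probability, $H(P_{\rm low})=h$ and $H(P_{\rm high})=h+L$.*
2. *For every $N={\rm poly}(n)$, drawing the network once and then taking $N$ samples from it gives indistinguishable results in the two cases.*

*Proof.* For $z\in\mathcal Z$ with $\Lambda(z)=\Pi(r)$, let ${\rm Ext}(r,z)$ be the following procedure. It sets $(s,u,e)=z$, computes $c$ and $v$, runs the late schedule of every gadget, and returns the padded trace. It is efficient given only $(A,t,\Pi)$. We claim that, for uniform $r$ and a uniform bit $b$,
$$\mathbb E\,d_{\rm TV}\big(P^-,\,{\rm Ext}(r,F_K(r))\big)\quad\text{and}\quad\mathbb E\,d_{\rm TV}\big(P^+,\,{\rm Ext}(r,\tau^b(F_K(r)))\big)\quad\text{are negligible.}\tag{4}$$
The expectations are over the choice of the network.

Fix $r$ and write $F_K(r)=(s',u',e')$, so that $c=\bar A^T(s',u')+e'$. In the low schedule, Lemma 4 gives $|o_0-u'q/2|<q/4$. Hence $u=u'$ and $v=A^Ts'+e'$. Applying the lemma to the other gadgets gives $s=s'$, and then $e=e'$. These equalities hold for all outcomes of the gadgets' coins. The gadgets use independent coins, so the second claim of Lemma 4 bounds the distance from ${\rm Ext}(r,F_K(r))$ by $(\kappa\ell+1)2m/D$.

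In the high schedule, fix $u$ as well. Then
$$v=A^T\big(s'+(u'-u)s^*\big)+\big(e'+(u'-u)e^*\big),$$
and the last vector has entries of size at most $D+\kappa\le2D$. By Lemma 4, the schedule obtains $(s,u,e)=\phi^b(F_K(r))$ with $b=u\oplus u'$. This bit is uniform and independent of $r$. Replacing the early schedules by late ones costs the same distance as before. Finally, $F_K(r)$ is pseudorandom, so $\phi$ and $\tau$ differ at $F_K(r)$ with probability at most $m\kappa/D$ plus a negligible term. This proves (4).

By (4), to show that $N$ samples from $P^-$ and from $P^+$ are indistinguishable, it suffices to compare the first and last of the following experiments. In each of them, the $r_i$ and $b_i$ are independent and uniform.

- (a) Reveal $(A,t,\Pi)$ and $(r_i,F_K(r_i))_{i\le N}$, with $t$ uniform.
- (b) Do the same with $t=A^Ts^*+e^*$.
- (c) As in (b), but reveal $(r_i,\tau^{b_i}(F_K(r_i)))_{i\le N}$.

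Experiments (a) and (b) are the same efficient randomized function of $(A,t)$, so they are indistinguishable by LWE. Except with negligible probability, the $r_i$ are distinct. Fix them and the $b_i$, and pass from (b) to (c) one index at a time. At index $i$, all other pairs can be computed from $K\{r_i\}$, so Lemma 5 applies.

Now let $P_{\rm low}$ and $P_{\rm high}$ consist of $L=n_0^{\lceil1/\delta\rceil}$ independent copies of $P^-$ and $P^+$, respectively. They are circuit networks on $n=Ln_0$ variables, and $L\ge n^{1-\delta}$. Property 1 follows from (3) with $h=Lh_0$. Property 2 follows by applying the argument above to $NL$ samples. ∎

The extra entropy of $P^+$ is real: two samples with the same $r$ may have different values of $u$. An efficient observer, however, essentially never sees the same $r$ twice.

### D. Publishing a Sampler

One might suspect that Theorem 1 depends on the observer being unable to generate samples. We now show that it does not. The sampler will derive $r$ from its coins through Regev's encryption map [14], which prevents its user from obtaining both values of $u$ for one $r$.

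**Theorem 2.** *Under Assumption 2, the networks of Theorem 1 can be drawn together with polynomial-size sampling circuits $S_{\rm low}$ and $S_{\rm high}$ such that $S_{\rm low}\approx S_{\rm high}$. Except with negligible probability, the output law of each circuit is at negligible total variation distance from its network.*

*Proof.* It is enough to treat $P^-$ and $P^+$, and then to run the sampler $L$ times. Identify $\{0,1\}^\rho$ with $\mathbb Z_q^{\kappa+1}$. Draw $W\in\mathbb Z_q^{(\kappa+1)\times m}$ uniformly. For $x\in\{0,1\}^m$ and $b\in\{0,1\}$, put
$$r=Wx+b\,(0,\dots,0,q/2),\qquad C^-(x,b)=(r,F_K(r)),\qquad C^+(x,b)=\big(r,\tau^b(F_K(r))\big).$$
The sampler for $P^\pm$ evaluates $\mathcal O(C^\pm)$ at a uniform input and applies ${\rm Ext}$. By Lemma 1, except with negligible probability over $W$, the pair $(r,b)$ is within $2^{-\rho}$ of uniform. Accuracy then follows from (4) and Markov's inequality.

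The sampler is an efficient function of $(A,t,\Pi,\mathcal O(C^\pm))$. Start from this tuple in the low case. By LWE, replace $t$ with $A^Ts^*+e^*$. By LWE again, replace the last row of $W$ with $\tilde s^TW'+\tilde e^T$, where $W'$ consists of its first $\kappa$ rows. Now
$$r_{\kappa+1}-\tilde s^T(r_1,\dots,r_\kappa)=\tilde e^Tx+bq/2,\qquad|\tilde e^Tx|\le m\kappa<q/4 .$$
Consequently, all inputs that lead to the same $r$ have the same $b$.

Fix $A,s^*,e^*,W$, and read $r$ as an integer in $[0,2^\rho)$. For $0\le\theta\le2^\rho$, let $C_\theta$ agree with $C^+$ when $r<\theta$ and with $C^-$ otherwise. We compare $(\Pi,\mathcal O(C_\theta))$ with $(\Pi,\mathcal O(C_{\theta+1}))$.

If no input with $b=1$ leads to $r=\theta$, the two circuits are equivalent. Otherwise, every input that leads to $\theta$ has $b=1$. In this case, let $V(K\{\theta\},z)$ obfuscate the circuit that returns $(\theta,z)$ when $r=\theta$, and evaluates $C_\theta$ with the punctured key elsewhere. This circuit is equivalent to $C_\theta$ for $z=F_K(\theta)$, and to $C_{\theta+1}$ for $z=\tau(F_K(\theta))$. Two uses of the security of $\mathcal O$ and one use of Lemma 5 bound the advantage by $6\cdot2^{-2\rho}$.

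Since $C_0$ is equivalent to $C^-$ and $C_{2^\rho}$ to $C^+$, passing from $C^-$ to $C^+$ costs at most $(6\cdot2^\rho+2)2^{-2\rho}$, which is negligible. The resulting tuple can be generated from $W$ without $\tilde s$ or $\tilde e$. A last use of LWE makes $W$ uniform again, and we have reached the high case. ∎

Since samples can be simulated from the sampler, the two cases remain indistinguishable when both are provided.

## IV. Algorithms

We now show that any useful density estimator would distinguish the networks of Section III. An algorithm *achieves* a task on a class if, on every member of the class, it runs in time ${\rm poly}(n)$ and succeeds with probability at least $2/3$. It has a *sampler* if it also receives a polynomial-size circuit that generates the target with negligible error. Hypotheses are arbitrary circuits with nonnegative rational outputs.

**Algorithm 1 (Likelihood Test).** Given a learner, a constant $c_0$, and the integers $h,L$ of Theorem 1:

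- Run the learner on the unknown network, obtaining a circuit $Q$.
- Draw $\lceil n^{c_0+1}\rceil$ fresh samples.
- Answer "low" if $Q(x)\ge2^{-h-L/2}$ for one of these samples, and "high" otherwise.

**Theorem 3.** *Let $\delta\in(0,1)$ and $c_0>0$. Under Assumption 1, no algorithm achieves any of the following tasks on circuit networks $P$:*

1. *estimating $H(P)$ within additive error $n^{1-\delta}$;*
2. *returning a circuit $Q$ with $\sum_xQ(x)\le1$ and*
$$\Pr_{x\sim P}\Big[Q(x)\ge2^{-n^{1-\delta}}P(x)\Big]\ge n^{-c_0};$$
3. *returning an evaluator of a distribution $Q$ with $d_{\rm TV}(P,Q)\le1-n^{-c_0}$ or $D_{\rm KL}(P\|Q)\le n^{1-\delta}$.*

*Under Assumption 2, the same holds for algorithms that have a sampler.*

*Proof.* Apply Theorem 1, or Theorem 2, with $\delta/2$ in place of $\delta$, so that $L>2n^{1-\delta}$. For task 1, comparing the estimate with $h+L/2$ distinguishes the two cases.

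For task 2, run Algorithm 1 and suppose that the learner succeeds. In the low case, $P(x)=2^{-h}$ on the support. Each fresh sample therefore meets the threshold with probability at least $n^{-c_0}$, and the test errs with probability at most $e^{-n}$. In the high case, at most $2^{h+L/2}$ strings meet the threshold, and each has probability at most $2^{-h-L}$. The test errs with probability at most $\lceil n^{c_0+1}\rceil2^{-L/2}$. Its overall advantage is thus at least $1/3-o(1)$, a contradiction.

It remains to reduce task 2 to task 3. Splitting the sum according to whether $Q(x)\ge\eta P(x)/2$ shows that
$$\sum_x\min\{P(x),Q(x)\}\ge\eta\quad\Longrightarrow\quad\Pr_{x\sim P}\big[Q(x)\ge\eta P(x)/2\big]\ge\eta/2 .\tag{5}$$
The total variation guarantee is the premise of (5) with $\eta=n^{-c_0}$. For the divergence guarantee, the negative part of $\log(P/Q)$ has expectation at most $\mathbb E_P[Q/P]\le1$. By Markov's inequality, $\log(P/Q)\le2n^{1-\delta}+2$ with probability at least $1/2$. Either guarantee implies task 2 with parameters $\delta/2$ and $c_0+1$. ∎

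Theorem 3 also applies to score-based methods that never output a graph. By the chain rule, the score $\sum_iH(X_i\mid X_{{\rm pa}(i)})$ of any acyclic graph is at least $H(P)$, with equality for the true graph. Hence even the optimal value of the score cannot be approximated within $n^{1-\delta}$, although the model is exactly correct.

### A. Estimation of Unnormalized Densities

An energy-based learner is not required to find the normalizing constant. On circuit networks its task is easy, because the support is defined by clauses of width three and can be learned by Valiant's elimination algorithm [21]. Adding a single switch removes this possibility.

**Theorem 4.** *Let $c_0$ be a positive integer. Under Assumption 1, no algorithm achieves the following task on Bayesian networks $P$ over $\{0,1\}^n$ of in-degree and out-degree at most two: returning a circuit $w$ such that $Q=w/\sum_xw(x)$ satisfies $d_{\rm TV}(P,Q)\le1/2-n^{-c_0}$. Under Assumption 2, the same holds for algorithms that have a sampler.*

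*Proof.* Let $P$ be a circuit network on $n$ nodes. Add a fair coin $\xi_0$ and a path of copies $\xi_0\to\xi_1\to\dots\to\xi_n$. If node $i$ was a coin or a constant, give it the parent $\xi_i$. Let it behave as before when $\xi_i=1$, and be zero otherwise.

Copies, ANDs and XORs map zeros to zero. The new network $P'$ therefore outputs the all-zero string with probability $1/2$, and otherwise outputs $(\mathbf 1,x)$ with $x\sim P$. It satisfies the degree bounds. Samples or a sampler for $P$ give the same for $P'$, without knowledge of the graph.

Suppose that the learner succeeds on $P'$, and let $\eta=(2n+1)^{-c_0}$. Then $\sum\min\{P',Q\}\ge1/2+\eta$. Each half of $P'$ contributes at most $1/2$ to this sum, so each contributes at least $\eta$:
$$Q(\mathbf 0)\ge\eta,\qquad\sum_x\min\{P(x),Q(\mathbf 1,x)\}\ge\eta .$$
The efficiently computable function $\tilde Q(x)=\eta\,w(\mathbf 1,x)/w(\mathbf 0)$ thus satisfies
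$$\eta\,Q(\mathbf 1,x)\le\tilde Q(x)\le Q(\mathbf 1,x).$$
Its sum is at most one. By (5), $\tilde Q(x)\ge\eta^2P(x)/2$ with probability at least $\eta/2$. This achieves task 2 of Theorem 3 with $\delta=1/2$ and exponent $c_0+1$, a contradiction. ∎

## V. Related Works

Chickering [8] and Dasgupta [9] prove hardness of optimizing a score over sparse graphs. Chickering, Heckerman and Meek [10] treat the large-sample limit, and Bhattacharyya, Choo, Gayen and Myrisiotis [11] extend their result to instances promised to have a small network. All of these constrain the representation of the answer. Theorems 3 and 4 do not, at the price of cryptographic assumptions.

Kearns et al. [12] introduce generators and evaluators, and exhibit distributions that are easy to learn with the former and hard with the latter. In their models, the random inputs are hidden. The same is true of the classical results on pseudoentropy [19] and on comparing the entropies of circuits [22], and of the hardness results for Markov random fields with hidden nodes [23]. Theorem 2 gives such a separation in a model where every coin and every intermediate value is observed. Bresler, Gamarnik and Shah [24] consider fully observed undirected models, but their algorithms receive mean parameters rather than samples.

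The closest positive result is due to Abbeel, Koller and Ng [13]. They learn an unnormalized factor graph for networks of bounded in-degree and out-degree, at a cost that depends on a lower bound on the conditional probabilities. Theorem 4 shows that, under Assumption 1, such a dependence cannot be removed.

Several ingredients come from cryptography. The map $\Lambda$, with its injective and two-to-one modes, is the lattice claw-free function of [25], [26]. Decoding by an inner product with a short vector is used in [27], [20]. Producing noisy linear equations without revealing their solution is the oblivious LWE sampling problem studied by Wee and Wichs [28]. The telescoping masks in the gadget follow Kilian's randomization [29]. The idea that a witness can be concealed in the order in which a transcript is produced appears in the proofs of partial knowledge of Cramer, Damgård and Schoenmakers [30]. Our contribution is to combine these tools so that the entire computation can be revealed while the number of coins it tosses stays hidden.

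## VI. Discussion and Conclusion

The entropy of a sparse Bayesian network is determined by its small marginals. We proved that, under LWE and indistinguishability obfuscation, it still cannot be estimated efficiently, and neither can the density, with or without normalization. The degree bound is the smallest possible, since in-degree one is handled by the Chow–Liu algorithm [4], [3]. Under subexponential security, the difficulty persists when generating samples is free.

The results have two limitations. Our networks contain deterministic nodes, so the argument does not decide whether the normalizing constant is hard to find when all table entries are bounded away from zero and one. We also need obfuscation to produce the vectors $\Pi(r)$ without exposing their decompositions, and we do not know whether LWE alone suffices.
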